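\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\Tor}{\mathrm{Tor}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\rela}{\mathbf{A}}
\newcommand{\relb}{\mathbf{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\blank}{\sqcup}
\newcommand{\POS}{\mathsf{POS}}
\newcommand{\ZERO}{\mathsf{ZERO}}
\newcommand{\APPROX}{\mathsf{APPROX}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PP}{\mathsf{PP}}
\newcommand{\CEP}{\mathsf{C_{=}P}}
\newcommand{\GapP}{\mathsf{GapP}}
\newcommand{\sharpp}{\mathsf{\#P}}

\begin{document}

\title{Comparing homomorphism counts captures all of PP:\\
Three fixed-template universality theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
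\maketitle

\begin{abstract}
A \emph{template parameter} is a linear combination of functions that count
homomorphisms to fixed finite structures, called templates. The number of
surjective homomorphisms to a fixed structure is one example. By work of
Chen (2017), evaluating a template parameter is either polynomial-time
tractable or $\sharpp$-hard, according to a decidable criterion. Many basic
problems ask only whether a template parameter is zero, or whether it is
positive. Constraint satisfaction, surjective constraint satisfaction and
majority satisfiability of $k$-CNF formulas are all of this kind.

We determine which complexities such problems can have. Up to
polynomial-time many-one equivalence, the positivity problems of template
parameters are exactly the problems in $\PP$, and the zero problems are
exactly the problems in $\CEP$. This universality holds in three restricted
settings. First, all templates may be taken to have two elements. Second,
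two bipartite graphs suffice: every problem in $\PP$ is equivalent to
deciding whether more than half of the homomorphisms from an input graph to
a fixed bipartite graph land in a fixed induced subgraph. Third, up to
Turing equivalence, the partition function of a single symmetric integer
matrix suffices. The graphs may be disconnected, and the matrix may have
negative entries. In the first and third settings, the approximation
problem of every $\GapP$ function is realized as well.

In particular, for every problem in $\NP$ there are bipartite graphs $H$ and
$H'$ such that the problem is Turing equivalent to deciding whether a graph
has equally many homomorphisms to $H$ and to $H'$. Assuming
$\Ptime \neq \NP$, these equality problems have no dichotomy, and it is
undecidable which of them are tractable. Each of the three theorems is
derived from one construction, in which a dominant, easily computed term
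cancels exactly on the inputs that can carry a computation.
\end{abstract}

\section{Preliminaries}

\subsection{Structures, graphs, and template parameters}

All structures are finite and have finite relational signatures. We write
$\Hom(\rela,\relb)$ for the number of homomorphisms from $\rela$ to $\relb$.
Following Chen~\cite{Chen17}, we call $\Hom(\cdot,\relb)$ a \emph{template
function}. A \emph{template parameter} is a finite rational linear
combination $\sum_i \beta_i \Hom(\cdot,\relb_i)$, and the $\relb_i$ are its
\emph{templates}. Every template parameter that we construct has integer
coefficients.

Graphs are undirected and have no loops or multiple edges. We write $|G|$
for the number of vertices of $G$, and $+$ for disjoint union. Connected
graphs are non-empty. The \emph{partition function} of a symmetric matrix
$M$ with index set $I$ is
\[
Z_M(G) = \sum_{h : V(G) \to I} \ \prod_{xy \in E(G)} M_{h(x),h(y)} .
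\]
Both $\Hom(G,H)$ and $Z_M(G)$ are multiplicative over the components of $G$.
If $G$ is connected, then
\begin{equation}
\label{eq:add}
\Hom(G,H+H') = \Hom(G,H) + \Hom(G,H'), \qquad
Z_{M \oplus M'}(G) = Z_M(G) + Z_{M'}(G).
\end{equation}

Let $J$ be a fixed graph, whose vertices we call \emph{colors}. A
\emph{$J$-graph} is a graph together with a homomorphism to $J$.
Homomorphisms between $J$-graphs must preserve colors, and template
parameters on $J$-graphs are defined as above. They are closed under
products, because $\Hom(\cdot,B)\Hom(\cdot,B')$ counts homomorphisms to the
part of the direct product $B \times B'$ formed by the pairs of equal color.
For each integer $K \geq 1$ they include $G \mapsto K^{|G|}$: replace each
vertex of $J$ by $K$ twins. Finally, if $B$ is a $J$-graph with underlying
graph $H$, then every uncolored graph $G$ satisfies
\begin{equation}
\label{eq:forget}
\sum_{c : G \to J} \Hom((G,c),B) = \Hom(G,H).
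\end{equation}

\subsection{Computational problems}

Each rational-valued function $f$ gives rise to three problems.
\begin{itemize}
\item $\POS(f)$: given $x$, decide whether $f(x) > 0$.
\item $\ZERO(f)$: given $x$, decide whether $f(x) = 0$.
\item $\APPROX(f)$: given $x$ and $\varepsilon \in (0,1)$, compute a rational
$r$ with $|r - f(x)| \leq \varepsilon |f(x)|$. For this problem, polynomial
time means polynomial in the size of $x$ and in $1/\varepsilon$.
\end{itemize}
The class $\GapP$ consists of the differences of two $\sharpp$ functions.
The classes $\PP$ and $\CEP$ consist of the problems $\POS(g)$ and
$\ZERO(g)$, respectively, with $g \in \GapP$~\cite{FFK94}. In particular,
$\NP \subseteq \PP$ and $\mathsf{coNP} \subseteq \CEP$.

We use two reductions between functions.
\begin{itemize}
\item We write $f \preceq g$ if a polynomial-time algorithm, given $x$, either
outputs $y$ and a rational $c > 0$ with $f(x) = c\,g(y)$, or declares $x$ to
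be \emph{easy}. We require that $\APPROX(f)$ be solvable in polynomial time
on the easy inputs.
\item We write $f \preceq_s g$ if a polynomial-time algorithm, given $x$,
either outputs $y$ with $\sgn f(x) = \sgn g(y)$, or outputs
$\sgn f(x) \in \{-1,0,1\}$.
\end{itemize}
Both are transitive, and the first implies the second. The corresponding
equivalences are denoted by $\equiv$ and $\equiv_s$. If $f \equiv_s g$, then
$\POS(f)$ and $\POS(g)$ are many-one equivalent, as are $\ZERO(f)$ and
$\ZERO(g)$. If $f \equiv g$, then in addition $\APPROX(f)$ and $\APPROX(g)$
reduce to each other. All reductions in this article run in polynomial time.
We allow a many-one reduction to give the answer outright, which matters
only for problems whose answer is constant.

The following observation is our main source of easy inputs.

\begin{lemma}
\label{lem:dominate}
Let $f = f_1 + f_2$, where $f_1$ is polynomial-time computable. Suppose that,
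on some set of inputs $x$, there is a polynomial-time computable number
$d \geq 0$ such that $|f_2(x)| \leq 2^{-d-1}|f_1(x)|$, and $f_2(x)$ is
computable in time $2^{O(d)}$ times a polynomial. Then $\APPROX(f)$ is
solvable in polynomial time on this set.
\end{lemma}

\begin{proof}
We have $|f(x)| \geq |f_1(x)|/2$, so $|f_1(x) - f(x)| \leq 2^{-d}|f(x)|$. If
$\varepsilon \geq 2^{-d}$, output $f_1(x)$. Otherwise $2^d < 1/\varepsilon$,
and there is time to compute $f(x)$ exactly.
\end{proof}

\section{Computations as template parameters}
\label{sec:core}

Template parameters were introduced in~\cite{Chen17} as a dual of the graph
motif parameters of Curticapean, Dell, and Marx~\cite{CDM17}. The central
fact in both settings is that cancellation never helps exact evaluation: a
linear combination is as hard as its hardest term. We show that cancellation
can do a great deal when only the sign is wanted.

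Our plan follows Feder and Vardi~\cite{FV98}, who proved that three logical
extensions of constraint satisfaction capture $\NP$ by laying out a Turing
machine on a grid. A homomorphism to a fixed template can simulate a machine
on a grid, but cannot check that the input is a grid. We perform this check
with equations between homomorphism counts. Classes of structures determined
by finitely many homomorphism counts have also been studied in the context
of query algorithms~\cite{CFLX22,CDKW24}.

We use eleven colors, grouped into seven \emph{classes}
$X, R_1, R_2, R_3, U_1, U_2, U_3$. The class $R_2$ consists of four
\emph{letters} $0,1,\blank,\circ$. The class $U_2$ consists of two
\emph{flags} $W,E$. Every other class has one color. From now on, $J$ is the
complete bipartite graph with the colors of $X, R_2, U_2$ on one side and the
remaining four colors on the other. Vertices of class $X$ are called
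\emph{cells}.

For $u \in \{0,1\}^*$ and $s \geq \max(|u|,1)$, the \emph{torus} $\Tor(u,s)$
is the following $J$-graph. Its set of cells is $\Z_s \times \Z_s$.
\begin{itemize}
\item A path leads from $(i,j)$ to $(i+1,j)$ through new vertices of classes
$R_1,R_2,R_3$. Its letter is $\circ$ if $j \neq 0$. For $j = 0$ and
$i = 0,\ldots,s-1$, the letters spell $u$ followed by blanks $\blank$.
\item A path leads from $(i,j)$ to $(i,j+1)$ through new vertices of classes
$U_1,U_2,U_3$. Its flag is $W$ if $i = 0$, and $E$ otherwise.
\end{itemize}
This graph is connected, and has $7s^2$ vertices and $8s^2$ edges.

\begin{theorem}
\label{thm:core}
For every $g \in \GapP$, there are template parameters $t$ and $m$ on
$J$-graphs, and a polynomial $p$, with the following properties.
\begin{enumerate}
\item[(a)] The function $t$ takes non-negative integer values, is
polynomial-time computable, and vanishes on every torus. If $t(G) = 0$, then
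$G$ has maximum degree at most $4$.
\item[(b)] If $s \geq p(|u|)$, then $m(\Tor(u,s)) = g(u)$.
\item[(c)] Given $G$ with $t(G) = 0$, one can in polynomial time either find
$u$ with $m(G) = g(u)$, or determine that $m(G) = 0$.
\end{enumerate}
\end{theorem}

The parameter $t$ is assembled from numbers of connected components. Let $L$
be a fixed graph whose vertices are labeled by sets of colors. Given a
colored graph $G$, form the graph whose vertices are the pairs
$(x,l) \in V(G) \times V(L)$ such that the color of $x$ lies in the label of
$l$. Join $(x,l)$ to $(x',l')$ when $xx' \in E(G)$ and $ll' \in E(L)$. Let
$\kappa_L(G)$ be the number of components of this graph.

\begin{lemma}
\label{lem:kappa}
Over any fixed graph of colors, $2^{\kappa_L}$ is a template function.
\end{lemma}

\begin{proof}
As the template vertices of color $j$, take all maps to $\{0,1\}$ from the
set of vertices of $L$ whose label contains $j$. Join two such maps $a,b$ of
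adjacent colors if $a(l) = b(l')$ whenever $ll' \in E(L)$ and both values are
defined. A homomorphism from $G$ to this template is an assignment of bits to
the pairs $(x,l)$ that is constant on each component.
\end{proof}

For disjoint sets of colors $P,Q$, we write $\kappa_P$, $\kappa_{PQ}$ and
$\kappa_{PQP}$ when $L$ is the path with the indicated labels. Thus
$\kappa_P$ counts the vertices with a color in $P$, and
$\kappa_{PQP} - \kappa_{PQ}$ counts those among them that have no neighbor
with a color in $Q$.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
\emph{The parameter $t$.}
Let $D_R$ and $D_U$ be the $4$-cycles labeled $X R_1 R_2 R_3$ and
$X U_1 U_2 U_3$, and let $D$ be their union along the vertex labeled $X$. Let
$C$ be the $16$-cycle labeled
\[
X\,R_1R_2R_3\;X\,U_1U_2U_3\;X\,R_3R_2R_1\;X\,U_3U_2U_1 .
\]
Consider the following equations.
\begin{enumerate}
\item[(T1)] $\kappa_{PQ} = \kappa_P + \kappa_Q$, for distinct classes $P,Q$
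that are not adjacent in $D$.
\item[(T2)] $\kappa_{PQP} = \kappa_{QPQ} = \kappa_{PQ} = \kappa_P = \kappa_Q$,
for classes $P,Q$ that are adjacent in $D$.
\item[(T3)] $\kappa_C = \kappa_X$.
\item[(T4)] $\kappa_D = 1$.
\item[(T5)] $\kappa_{D_R} = \kappa_{D_U} = \kappa_{\{0,1,\blank\}}
= \kappa_{\{W\}}$.
\end{enumerate}
Let $t$ be the sum of $(2^a - 2^b)^2$ over all of these equations $a = b$.
By Lemma~\ref{lem:kappa} and closure under products, $t$ is a template
parameter. It is polynomial-time computable, and it vanishes exactly when all
the equations hold.

We now interpret the equations. Condition (T1) says that edges only join
classes adjacent in $D$. Condition (T2) says that the bipartite graph between
$P$ and $Q$ has no isolated vertex, and has as many components as it has
vertices on either side. In other words, it is a perfect matching. Hence all
degrees are at most $4$. Following the matchings around $D_R$ and $D_U$
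defines permutations $\rho$ and $\upsilon$ of the cells, whose cycles we call
\emph{rows} and \emph{columns}. Each cell inherits a letter and a flag from
the two paths that leave it.

The number $\kappa_C$ counts the cycles of
$\upsilon^{-1}\rho^{-1}\upsilon\rho$. So (T3) says that $\rho$ and $\upsilon$
commute, and (T4) says that together they act transitively. Condition (T5)
says that, for some $s$, there are $s$ rows, $s$ columns, $s$ cells with a
letter other than $\circ$, and $s$ cells with flag $W$. Every torus satisfies
these conditions, which proves (a).

We claim that $G$ is isomorphic to a torus if $t(G) = 0$ and the following
local conditions hold at every cell $x$.
\begin{enumerate}
\item[(L1)] The letter of $x$ is $\circ$ if and only if that of $\rho(x)$ is.
\item[(L2)] The cells $x$ and $\upsilon(x)$ have the same flag.
\item[(L3)] If $x$ has letter $\blank$ and $\rho(x)$ has flag $E$, then
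$\rho(x)$ has letter $\blank$.
\end{enumerate}
Since the action is abelian and transitive, every row meets every column. So
each row and each column has at least $s$ cells. By (L1) and (T5), the cells
with a letter other than $\circ$ form a single row, of length $s$. By (L2)
and (T5), the cells with flag $W$ form a single column, of length $s$. Let
$x_0$ lie in both. The rows are permuted transitively by $\upsilon$, so there
are $s^2$ cells, and $(i,j) \mapsto \rho^i\upsilon^j(x_0)$ is a bijection from
$\Z_s \times \Z_s$ to the cells. By (L3), the row of $x_0$, read from $x_0$,
spells a binary word followed by blanks. This proves the claim.

\emph{The parameter $m$.}
Fix a nondeterministic Turing machine for $g$ in the following normal form.
It has one tape, infinite to the right. The head moves at each step and never
leaves the tape. On input $u$, all computations halt on the leftmost square
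after the same number $\tau(u)$ of steps, in one of the states
$q_+, q_-, q_0$. The value $g(u)$ is the number of computations ending in
$q_+$ minus the number ending in $q_-$. Such a machine is obtained by guessing
a witness of fixed polynomial length, and then simulating a deterministic
verifier by a fixed polynomial number of sweeps over a marked part of the
tape. Choose $p$ with $p(|u|) \geq \max(\tau(u),|u|,1)$.

We use the usual translation of a machine into tiles. The bottom and the top
of a \emph{tile} each hold a tape symbol $a$, or a pair $(q,a)$ with $q$ a
state. Its left and right sides may hold a \emph{signal}, and are empty
unless stated otherwise. There are three kinds of tile.
\begin{itemize}
\item The bottom and top are equal, and hold $a$, or $(q,a)$ with $q$ halting.
\item For a transition from $(q,a)$ that writes $b$, enters $q'$ and moves in
direction $\delta$: the bottom is $(q,a)$, the top is $b$, and side $\delta$
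holds the signal $(q',\delta)$.
\item The bottom is $a$, the top is $(q',a)$, and the side opposite to
$\delta$ holds the signal $(q',\delta)$.
\end{itemize}
Each tile also has a letter $\lambda$ and a flag, subject to two
restrictions. If the flag is $W$, the left side is empty. If
$\lambda \neq \circ$, the bottom is $(q_{\mathrm{start}},\lambda)$ when the
flag is $W$, and is $\lambda$ when the flag is $E$.

Fix a sign $\pm$. A tile $\theta'$ may stand to the right of $\theta$ if
their touching sides agree and their letters and flags obey (L1) and (L3). It
may stand above $\theta$ if their flags agree and one of the following holds:
\begin{itemize}
\item $\theta'$ has letter $\circ$, and its bottom equals the top of $\theta$;
\item $\theta'$ has another letter, and the top of $\theta$ holds no state
other than $q_\pm$.
\end{itemize}
The template $B_\pm$ has a vertex $(P,\theta)$ of class $P$ for each class $P$
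and tile $\theta$. The color of $(R_2,\theta)$ is the letter of $\theta$, and
the color of $(U_2,\theta)$ is its flag. For each $\theta$, the vertices
$(X,\theta),(R_1,\theta),(R_2,\theta),(R_3,\theta)$ form a path, and
$(R_3,\theta)$ is joined to $(X,\theta')$ whenever $\theta'$ may stand to the
right of $\theta$. The classes $U_i$ are treated in the same way, using the
vertical relation. Put
\[
m = \Hom(\cdot,B_+) - \Hom(\cdot,B_-).
\]

Suppose that $t(G) = 0$. A homomorphism from $G$ to $B_\pm$ is then a
\emph{tiling}: it gives each cell a tile with that cell's letter and flag,
respecting the two relations along $\rho$ and $\upsilon$. A tiling forces
(L1)--(L3), so $m(G) = 0$ unless $G$ is a torus.

On $\Tor(u,s)$, the bottoms of row $0$ spell the initial configuration on
input $u$. If the bottoms of a row spell a non-halting configuration, then
the tilings of that row correspond to the applicable transitions that keep
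the head on the first $s$ squares, and the tops spell the next configuration.
A halting configuration is copied in exactly one way. The state at the top of
row $s-1$ must be $q_\pm$. If $\tau(u) > s$, there is therefore no tiling. If
$\tau(u) \leq s$, then every computation stays on the first $s$ squares,
since it must return to the leftmost one. In this case the tilings correspond
to the computations ending in $q_\pm$, and $m(\Tor(u,s)) = g(u)$.

This proves (b). It also proves (c), since tori can be recognized in
polynomial time, and $\tau(u)$ is found by following any one computation.
\end{proof}

With $t$ and $m$ as above, let $K = 4|B_+| = 4|B_-|$, and define the template
parameter
\[
F(G) = K^{|G|}\,t(G) + m(G).
\]

\begin{corollary}
\label{cor:F}
It holds that $F \equiv g$.
\end{corollary}

\begin{proof}
Parts (a) and (b) give $g \preceq F$. For the converse, part (c) handles the
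inputs with $t(G) = 0$. If $t(G) \geq 1$ and $n = |G| \geq 1$, then
$|m(G)| \leq (K/4)^n \leq 2^{-n-1}K^n t(G)$, so Lemma~\ref{lem:dominate}
applies with $d = n$. The empty graph is trivially easy.
\end{proof}

\section{Two-element templates}

The templates of $F$ are large, both because they hold tiles and because we
took products. In this section we reduce their size to two.

\begin{theorem}
\label{thm:boolean}
For every $g \in \GapP$, there is a template parameter $f \equiv g$, over a
signature depending on $g$, all of whose templates have universe $\{0,1\}$.
\end{theorem}

Sums of squares are no longer available, since squaring enlarges the
templates. The next lemma replaces them. Let
$\Pi = \{0\} \cup \{2^e \mid e \in \Z\}$, and note that
\begin{equation}
\label{eq:gap}
|a - b| \geq \max(a,b)/2 \qquad \mbox{for all distinct } a,b \in \Pi .
\end{equation}

\begin{lemma}
\label{lem:generic}
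For every $r \geq 1$ there are integers $c_1,\ldots,c_r$ such that, for all
$a_1,b_1,\ldots,a_r,b_r \in \Pi$,
\[
\Big| \sum_{i=1}^r c_i (a_i - b_i) \Big| \geq \max_i |a_i - b_i| .
\]
\end{lemma}

\begin{proof}
Let $\Delta = \{a - b \mid a,b \in \Pi\}$. The set $\Pi$ is closed in
$\mathbb{R}$, and by~(\ref{eq:gap}), bounded non-zero differences come from
bounded pairs. Hence $\Delta$ is closed, and
$S = \{z \in \Delta^r \mid 1 \leq \|z\|_\infty \leq 2\}$ is countable and
compact. Countably many hyperplanes do not cover $\mathbb{R}^r$, so some real
vector $c$ has $\langle c,z \rangle \neq 0$ for all $z \in S$. By compactness,
$|\langle c,z \rangle|$ is bounded away from zero on $S$, and this remains
true for a nearby rational vector. After scaling, $c$ is integral and
$|\langle c,z \rangle| \geq 2 \geq \|z\|_\infty$ on $S$. Every non-zero
vector in $\Delta^r$ is a power of two times a vector in $S$, so the
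inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boolean}]
Write $F = \sum_i \beta_i \Hom(\cdot,B_i)$, and put $\beta = \sum_i |\beta_i|$.
Give the vertices of the $B_i$ distinct binary \emph{codewords} of a common
length $\ell$. Each codeword consists of a string, then its bitwise
complement, and then $00$. The signature has an $\ell$-ary symbol $S_j$ for
each color $j$, and a $2\ell$-ary symbol $S_{jj'}$ for each ordered pair of
adjacent colors. Let $\relb_i^*$ be the structure on $\{0,1\}$ in which $S_j$
holds the codewords of the vertices of $B_i$ of color $j$, and $S_{jj'}$
holds the concatenated codewords of adjacent vertices of colors $j$ and $j'$.
Put $m^* = \sum_i \beta_i \Hom(\cdot,\relb_i^*)$.

A \emph{block} of an input structure $\rela$ is a tuple of some $S_j$, or the
first or second half of a tuple of some $S_{jj'}$. The relation symbols
assign to each block one or more colors. An element that lies in no block
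doubles every homomorphism count to a two-element template. We may therefore
assume that there are no such elements. Call $\rela$ \emph{separated} if no
element occurs twice in one block, or in two distinct blocks.

For an affine subspace $V$ of $\mathbb{F}_2^{\ell}$, let $N_V(\rela)$ be the
number of maps from the universe of $\rela$ to $\{0,1\}$ that send every block
into $V$. This is a template function with a two-element template. Its values
lie in $\Pi$ and can be computed by Gaussian elimination. List all pairs
$(V_i,V_i')$ of affine subspaces that both have codimension $1$ or both have
codimension $2$. Using the coefficients of Lemma~\ref{lem:generic}, define
\[
t^* = \sum_i c_i \,(N_{V_i} - N_{V_i'}), \qquad f = 4\beta\, t^* + m^* .
\]

Suppose first that $\rela$ is separated, with $k$ blocks. Then
$N_V(\rela) = |V|^k$, so $t^*(\rela) = 0$. If some block has two colors, then
$f(\rela) = 0$. Otherwise the blocks are the vertices of a $J$-graph $G$, and
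$f(\rela) = F(G)$. Every $J$-graph can be encoded in this way. By
Corollary~\ref{cor:F}, it remains to show that the inputs that are not
separated are easy.

Let $\rela$ be such an input, with $n$ elements. Let $d$ be the number of
elements that never occur in the last two positions of a block. We claim that
$|t^*(\rela)| \geq 2^{d-1}$.

Suppose not. By Lemma~\ref{lem:generic}, the two counts in each listed pair
differ by less than $2^{d-1}$. The subspaces $\{x_\ell = 0\}$ and
$\{x_{\ell-1} = x_\ell = 0\}$ both have count at least $2^d$.
By~(\ref{eq:gap}), all subspaces of codimension $1$ have the same non-zero
count, and so do all subspaces of codimension $2$. Let $A_i$ be the set of
elements that occur in position $i$ of a block, and let $i \neq j$. The count
of $\{x_i = 0,\ x_j = 1\}$ is non-zero, so $A_i$ and $A_j$ are disjoint.
Consider the bipartite graph on $A_i \cup A_j$ that joins the $i$th and $j$th
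entries of each block, and let $\kappa$ be its number of components. The
subspaces $\{x_i = 0\}$, $\{x_j = 0\}$ and $\{x_i = x_j\}$ have counts
\[
2^{n-|A_i|}, \qquad 2^{n-|A_j|}, \qquad 2^{n-|A_i|-|A_j|+\kappa}.
\]
Thus $\kappa = |A_i| = |A_j|$. The graph has no isolated vertex, so it is a
perfect matching. As this holds for all $i \neq j$, each element determines
its position and its block. So $\rela$ is separated, a contradiction.

A homomorphism to $\relb_i^*$ sends all elements other than these $d$ to $0$.
Each of the $d$ elements must take the opposite value to some element, by the
form of the codewords. In the graph of these constraints, a component has at
most two solutions, and it has two only if it consists of at least two of the
$d$ elements. Hence
\[
|m^*(\rela)| \leq \beta\, 2^{d/2} \leq 2^{-d/2-1}\,|4\beta\, t^*(\rela)| .
\]
The value $m^*(\rela)$ can be computed by trying $2^d$ maps, so
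Lemma~\ref{lem:dominate} applies.
\end{proof}

\section{Bipartite graphs as templates}

We next remove the colors, so that inputs and templates are plain graphs.

\begin{theorem}
\label{thm:graphs}
Let $g \in \GapP$.
\begin{enumerate}
\item[(a)] There are a bipartite graph $H'$ and an induced subgraph $H$ of
$H'$ such that
\[
2\,\Hom(\cdot,H) - \Hom(\cdot,H') \ \equiv_s\ g .
\]
\item[(b)] There are bipartite graphs $H$ and $H'$ such that
$\Hom(G,H) \geq \Hom(G,H')$ for all graphs $G$, and deciding whether equality
holds is Turing equivalent to $\ZERO(g)$.
\end{enumerate}
\end{theorem}

By~(\ref{eq:forget}), forgetting the colors of the templates amounts to
summing over all colorings of the input. We therefore multiply by a factor
that removes the unintended colorings of the intended inputs. On every other
input, it must be easy to decide whether any coloring survives. Our factor
asks that certain color classes contain a vertex of large degree. It uses the
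parity gadget of Cai, F\"urer, and Immerman~\cite{CFI92}, which
Roberson~\cite{Roberson22} applied to stars in order to detect large degrees
by homomorphism counts.

\begin{lemma}
\label{lem:graphs}
For every $g \in \GapP$, there is a template parameter $f \equiv_s g$ on
graphs whose templates are bipartite graphs. The reduction from $g$ to $f$
produces only connected graphs.
\end{lemma}

\begin{proof}
Let $g'(u)$ be the value of $g$ on the word obtained by deleting the first
$32$ symbols of $u$, or on the empty word if $u$ is shorter. Take $t$, $m$,
$p$ and $K$ from Section~\ref{sec:core}, applied to $g'$.

\emph{Construction.}
Number the colors of $J$ from $1$ to $11$. Form $\hat J$ by attaching to each
color $j$ exactly $j$ new pendant colors, the \emph{hub colors of $j$}. The
graph $\hat J$ is bipartite and has $66$ hub colors. For a $\hat J$-graph $G$,
let $G^-$ be the $J$-graph obtained by deleting the vertices with hub colors.
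A template function of $G^-$ is a template function of $G$: add to the
template one vertex of each hub color, with all edges that $\hat J$ permits.
Define
\[
\hat t(G) = t(G^-) + \sum_{(j,h)}
\Big( (2^{\kappa_h(G)} - 2)^2
+ (2^{\kappa_{jhj}(G)} - 2^{\kappa_{jh}(G)})^2 \Big),
\qquad
\hat F(G) = K^{|G|}\,\hat t(G) + m(G^-),
\]
where $j$ ranges over the colors of $J$ and $h$ over the hub colors of $j$.
Then $\hat t(G) = 0$ if and only if $t(G^-) = 0$ and each hub color of each
$j$ appears on exactly one vertex, which is adjacent to all vertices of color
$j$. If $\hat t(G) \neq 0$, then $\hat F(G) > 0$.

Call a vertex \emph{heavy} if its degree is at least $16$. For a hub color
$h$ of $j$, define templates $P_0$ and $P_1$ as follows. The vertices of color
$j$ are $1,\ldots,16$. The vertices of color $h$ are the subsets of
$\{1,\ldots,16\}$ of even size in $P_0$, and of odd size in $P_1$. Each subset
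is adjacent exactly to its members. Every other color appears once, and all
other edges permitted by $\hat J$ are present. Put
$\gamma_h = \Hom(\cdot,P_0) - \Hom(\cdot,P_1)$.

To evaluate $\gamma_h$, fix the images of the vertices of color $j$. Consider
a vertex of color $h$, and let $I$ be the set of images of its neighbors. If
$|I| < 16$, this vertex has $2^{15-|I|}$ possible images in either template.
If $|I| = 16$, it has one in $P_0$ and none in $P_1$. Hence $\gamma_h \geq 0$,
with strict inequality exactly when some vertex of color $h$ is heavy. Let
$\gamma$ be the product of all the $\gamma_h$. For an uncolored graph $G$,
define
\[
f(G) = \sum_{c : G \to \hat J} \gamma(G,c)\, \hat F(G,c).
\]
By~(\ref{eq:forget}), this is a template parameter with bipartite templates.

Call a homomorphism $c : G \to \hat J$ \emph{active} if $\gamma(G,c) > 0$,
that is, if each hub color appears on a heavy vertex. Call $G$ a \emph{code}
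if $\hat t(G,c) = 0$ for some active $c$.

\emph{The sign on codes.}
Let $c$ witness that $G$ is a code. A vertex without a hub color has degree at
most $4 + 11$, so the heavy vertices are exactly the $66$ vertices with hub
colors. Call the $j$ vertices that carry the hub colors of $j$ the
\emph{$j$-hubs}.

Any active $c'$ maps the heavy vertices bijectively to the hub colors. We
show, by downward induction on $j$, that $c'$ gives the $j$-hubs the hub
colors of $j$. The $j$-hubs have a common neighbor, so they all receive hub
colors of a single color $j'$. The hub colors of every $j' > j$ are already
taken, and every $j' < j$ has too few. So $j' = j$.

It follows that $c'$ agrees with $c$ on all vertices that are not heavy.
Therefore $\hat t(G,c') = 0$, and $f(G)$ is a positive multiple of $m(G^-)$,
where $G^-$ does not depend on the active coloring. By
Theorem~\ref{thm:core}(c), we can either determine that $f(G) = 0$, or find a
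word on which $g$ has the sign of $f(G)$. Codes can be recognized and colored
in polynomial time: try each bijection from the heavy vertices to the hub
colors, read off the other colors by adjacency, and check the result.

\emph{The sign on other graphs.}
If $G$ is not a code, then $\hat F(G,c) > 0$ for every active $c$. So
$f(G) > 0$ if an active coloring exists, and $f(G) = 0$ otherwise. To decide
which, try all choices of distinct heavy vertices $x_h$, one for each hub
color $h$. The map $x_h \mapsto h$ extends to a homomorphism to $\hat J$ if
and only if
\begin{itemize}
\item the $x_h$ are pairwise non-adjacent;
\item $x_h$ and $x_{h'}$ have no common neighbor when $h$ and $h'$ are hub
colors of different colors; and
\item $G$ has a bipartition that puts each $x_h$ on the side of $h$.
\end{itemize}
Necessity is clear. For sufficiency, give the neighbors of each $x_h$ the
color adjacent to $h$, and give each remaining vertex any color of $J$ on its
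side. This is a homomorphism because $J$ is complete bipartite. The
conditions can be checked in polynomial time, so $f \preceq_s g$.

Conversely, given $w$, let $u = 0^{16}1^{16}w$ and $s = p(|u|) + 16$. Each
color appears at least $16$ times in $\Tor(u,s)$. For each $j$, add $j$ new
vertices adjacent to all vertices of color $j$. The result is a connected
code, on which $f$ has the sign of $g'(u) = g(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
Let $f$ be given by Lemma~\ref{lem:graphs}. Collect its templates with
positive and with negative coefficients, with multiplicities, into disjoint
unions $H_+$ and $H_-$. By~(\ref{eq:add}), we have
$f(G) = \Hom(G,H_+) - \Hom(G,H_-)$ for connected $G$.

For (a), let $Q$ be the complete bipartite graph with $|H_+| + 1$ vertices on
each side, and put
\[
H = H_+ + Q, \qquad H' = H + H_- + Q .
\]
If $G$ is connected, then $2\Hom(G,H) - \Hom(G,H') = f(G)$. If $G$ is also
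bipartite, then $\Hom(G,H_+) < \Hom(G,Q)$, and hence
$\Hom(G,H)/\Hom(G,H') \leq 2/3$. So on a bipartite graph with at least two
components, the ratio is at most $4/9$, and the difference is negative. The
difference is $0$ on non-bipartite graphs, and $1$ on the empty graph.

For (b), form $H_+$ and $H_-$ from $f^2$ in place of $f$. Its templates are
direct products of bipartite graphs, and so are bipartite. Put
$H = H_+ + K_2$ and $H' = H_- + K_2$. On a connected bipartite graph $G$, both
counts are positive, and the first exceeds the second by $f(G)^2$. So
$\Hom(G,H) \geq \Hom(G,H')$ for every $G$. Equality holds exactly when $G$ is
not bipartite or $f$ vanishes on every component of $G$.
\end{proof}

\section{A single matrix}

When edges carry integer weights, the color of a vertex can be read from its
degree. This lets us pack the whole construction into one partition function.

\begin{theorem}
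\label{thm:matrix}
For every $g \in \GapP$, there is a symmetric integer matrix $M$ such that
$Z_M \equiv g$ when the inputs of $Z_M$ are restricted to connected graphs.
On arbitrary graphs, $\POS(Z_M)$, $\ZERO(Z_M)$ and $\APPROX(Z_M)$ are Turing
equivalent to the corresponding problems for $g$; for $\POS$, we assume here
that $g$ is nowhere zero.
\end{theorem}

\begin{proof}
For an integer vector $\mu$, write $\pi_\mu(e) = \sum_i \mu_i^e$. Then
$Z_{\mu\mu^T}(G) = \prod_x \pi_\mu(\deg x)$. Number the colors of $J$ from $1$
to $11$, and put $e_0 = 1$ and $e_j = 2j+3$ for $1 \leq j \leq 11$. Call a
connected graph \emph{admissible} if it has an odd number of edges and all its
degrees are among $e_0,\ldots,e_{11}$.

Expand $\prod_{j=0}^{11} (2^e - 2^{e_j})^2$ as an integer combination of the
functions $e \mapsto (2^i)^e$, and separate the positive and negative terms.
This writes it as $\pi_\mu(e) - \pi_\nu(e)$, where $\mu$ and $\nu$ are
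non-empty vectors of positive integers. So $\pi_\mu(e) \geq \pi_\nu(e) > 0$,
with equality of the first two exactly at the $e_j$. The function
\[
t'(G) = Z_{\mu\mu^T}(G) + Z_{-\nu\nu^T}(G)
= \prod_x \pi_\mu(\deg x) + (-1)^{|E(G)|} \prod_x \pi_\nu(\deg x)
\]
is polynomial-time computable and takes non-negative integer values. On
connected graphs, it vanishes exactly on the admissible ones.

By the non-singularity of Vandermonde matrices, there are integers $N > 0$
and $c_{j,a}$ such that, for $1 \leq e \leq 25$, the sum
$\sum_{a=1}^{25} c_{j,a}\, a^e$ is $N$ if $e = e_j$, and is $0$ otherwise. Let
$\eta^j$ be a vector with $|c_{j,a}|$ entries equal to $\sgn(c_{j,a})\,a$, for
each $a$. Since the $e_i$ are odd, $\pi_{\eta^j}(e_i)$ is $N$ if $i = j$, and
is $0$ otherwise.

Let $B$ be a $J$-graph. Add one vertex of a new color $0$, adjacent to all
other vertices. Define a matrix $M_B$ indexed by the pairs $(b,k)$, where $b$
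is a vertex, say of color $j$, and $k$ indexes an entry of $\eta^j$. The entry
at $(b,k),(b',k')$ is $\eta^j_k \eta^{j'}_{k'}$ if $b$ and $b'$ are adjacent,
and is $0$ otherwise. Let $G$ be admissible. Summing over the second
coordinates shows that $Z_{M_B}(G)$ is $N^{|G|}$ times the number of
homomorphisms to the enlarged graph that send each vertex of degree $e_j$ to a
vertex of color $j$. Let $G^-$ be obtained from $G$ by coloring the vertices
according to their degrees and deleting the leaves. If $G = K_2$, or if the
coloring of $G^-$ is not a homomorphism to $J$, then $Z_{M_B}(G) = 0$.
Otherwise $Z_{M_B}(G) = N^{|G|}\,\Hom(G^-,B)$.

Write $F = \sum_i \beta_i \Hom(\cdot,B_i)$. Let $M_1$ be the direct sum, over
all $i$, of $|\beta_i|$ copies of $\sgn(\beta_i) M_{B_i}$. An admissible graph
has an odd number of edges, so negating a matrix negates its partition
function. Hence $Z_{M_1}(G) = N^{|G|} F(G^-)$ for admissible $G$, apart from
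the two cases above, in which the value is $0$.

Let $b$ bound the order of $M_1$ and the absolute values of its entries. Let
$Q$ be the $4b \times 4b$ matrix with all entries equal to $4b$, and put
\[
M = M_1 \oplus (Q \otimes \mu\mu^T) \oplus (-Q \otimes \nu\nu^T).
\]
For connected $G$, with $d = |G| + |E(G)|$, we have
\[
Z_M(G) = (4b)^d\, t'(G) + Z_{M_1}(G), \qquad |Z_{M_1}(G)| \leq b^d .
\]
By Lemma~\ref{lem:dominate}, the connected graphs that are not admissible are
easy. So $Z_M \preceq F \preceq g$ on connected graphs.

Conversely, given $u$, choose an odd $s \geq p(|u|)$. Attach leaves to
$\Tor(u,s)$ until each vertex of color $j$ has degree $e_j$. The torus has an
odd number of vertices, and each $e_j$ is odd, so an odd number of leaves is
added to its $8s^2$ edges. The resulting graph $G$ is admissible, and
$Z_M(G) = N^{|G|} g(u)$.

On an arbitrary graph, $Z_M$ is the product of its values on the components.
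Its sign, its vanishing and its approximate value are determined by the same
data for the components. When $g$ is nowhere zero, an oracle for $\POS(g)$
determines the sign of $g$. This gives the second statement.
\end{proof}

\section{Complexity results}

For exact evaluation, the situation is settled. By Chen's
theorem~\cite[Theorem~4.1]{Chen17} and the dichotomy for counting
homomorphisms~\cite{Bulatov13,DR13}, every template parameter is either
polynomial-time computable or $\sharpp$-hard, and the criterion is decidable.
The same holds for the functions $Z_M$~\cite{GGJT10}. For the decision
problems, our theorems give the following description.

\begin{theorem}
\label{thm:main}
For a language $L$, the following are equivalent.
\begin{enumerate}
\item $L$ is in $\PP$.
\item $L$ is many-one equivalent to $\POS(f)$ for some template parameter $f$.
\item $L$ is many-one equivalent to $\POS(f)$ for some template parameter $f$
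whose templates have two elements.
\item For some bipartite graph $H'$ and induced subgraph $H$, the language $L$
is many-one equivalent to deciding whether a given graph $G$ satisfies
$\Hom(G,H) > \frac{1}{2}\Hom(G,H')$.
\end{enumerate}
The same holds with $\CEP$, $\ZERO$ and $=$ in place of $\PP$, $\POS$ and $>$.
Moreover, every language in $\PP$ is Turing equivalent to some $\POS(Z_M)$,
and every language in $\CEP$ to some $\ZERO(Z_M)$, with $M$ a symmetric
integer matrix.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:boolean} and~\ref{thm:graphs}(a) show that (1) implies (3)
and (4). Clearly (3) implies (2). Template functions are in $\sharpp$, so
every template parameter is a positive multiple of a $\GapP$ function. As
$\PP$ and $\CEP$ are closed under many-one reductions, each of (2) and (4)
implies (1). The last statement follows from Theorem~\ref{thm:matrix}. For
$\PP$, apply it to $2g-1$, which is nowhere zero and has the same positivity
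problem as $g$.
\end{proof}

Neither the size two in (3) nor the number two in (4) can be lowered, unless
$\PP$ is much simpler than expected. Parameters with one-element templates are
polynomial-time computable. A single template with a positive coefficient
gives a constraint satisfaction problem, which is in $\Ptime$ or
$\NP$-complete~\cite{Bulatov17,Zhuk20}.

Write $\mathsf{EQ}(H,H')$ for the problem of deciding whether a given graph
$G$ satisfies $\Hom(G,H) = \Hom(G,H')$.

\begin{corollary}
Every problem in $\NP$ is Turing equivalent to $\mathsf{EQ}(H,H')$ for some
bipartite graphs $H,H'$. If $\Ptime \neq \NP$, then infinitely many pairwise
inequivalent problems of this form are neither in $\Ptime$ nor $\NP$-hard
under Turing reductions.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:graphs}(b) to the function that counts witnesses. For
the second statement, use Ladner's theorem~\cite{Ladner75}: if
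$\Ptime \neq \NP$, then $\NP$ contains infinitely many Turing degrees strictly
between $\Ptime$ and the $\NP$-complete degree.
\end{proof}

For example, one pair of bipartite graphs gives a problem equivalent to graph
isomorphism, and another gives a problem equivalent to integer factoring. The
decidability of tractability is lost as well.

\begin{corollary}
If $\Ptime \neq \NP$, then no algorithm decides, given bipartite graphs $H$
and $H'$, whether $\mathsf{EQ}(H,H')$ is in $\Ptime$.
\end{corollary}

\begin{proof}
Let $T$ be a Turing machine. Let $g_T(w)$ be the number of satisfying
assignments of the formula $w$ if $T$ halts on the empty input within $|w|$
steps, and $0$ otherwise. A machine for $g_T$ in our normal form is computable
from $T$, and so are the graphs of Theorem~\ref{thm:graphs}(b). If $T$ never
halts, then $g_T = 0$, and $\mathsf{EQ}(H,H')$ is in $\Ptime$. If $T$ halts,
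then $\mathsf{EQ}(H,H')$ is Turing equivalent to satisfiability.
\end{proof}

Theorems~\ref{thm:boolean} and~\ref{thm:matrix} also give the following.

\begin{corollary}
For every $g \in \GapP$, and in particular for every $g \in \sharpp$,
approximating $g$ is Turing equivalent to approximating a template parameter
with two-element templates, and to approximating $Z_M$ for a symmetric integer
matrix $M$.
\end{corollary}

Earlier work on these problems concerns special families, in which only a few
complexities have been found. On two elements, there is a dichotomy for the
existence of surjective homomorphisms~\cite{CH97}, and a trichotomy for
approximating a single template function~\cite{DGJ10}. Akmal and
Williams~\cite{AW21} showed that, for fixed $k$, one can decide in polynomial
time whether at least half of all assignments satisfy a $k$-CNF formula. This
is a comparison of two template functions, one of which imposes no
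constraints. Goldberg and Jerrum~\cite{GJ14} determined the complexity of the
sign of the Tutte polynomial on much of the plane. Theorem~\ref{thm:main}
shows that, unless $\Ptime = \NP$, no finite list of complexities covers all
template parameters.

Two questions lie outside the reach of our construction. Our graphs are
disconnected and our matrices are direct sums, and we do not know whether
connected ones suffice. Also, the existence of a surjective homomorphism,
raised at the end of~\cite{Chen17} and studied further in~\cite{Zhuk21}, is the
positivity problem of one particular kind of template parameter. We do not
classify that family. Our results show that, unless $\Ptime = \NP$, it cannot
be classified the way its counting version was, by a dichotomy for template
parameters in general.

\begin{thebibliography}{99}

\bibitem{AW21}
S.~Akmal and R.~Williams.
MAJORITY-3SAT (and related problems) in polynomial time.
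In \emph{FOCS}, 2021.

\bibitem{Bulatov13}
A.~Bulatov.
The complexity of the counting constraint satisfaction problem.
\emph{J. ACM}, 60(5), 2013.

\bibitem{Bulatov17}
A.~Bulatov.
A dichotomy theorem for nonuniform CSPs.
In \emph{FOCS}, 2017.

\bibitem{CFI92}
J.-Y. Cai, M.~F\"urer, and N.~Immerman.
An optimal lower bound on the number of variables for graph identification.
\emph{Combinatorica}, 12(4), 1992.

\bibitem{CDKW24}
B.~ten Cate, V.~Dalmau, P.~Kolaitis, and W.-L. Wu.
When do homomorphism counts help in query algorithms?
In \emph{ICDT}, 2024.

\bibitem{Chen17}
H.~Chen.
Homomorphisms are indeed a good basis for counting: Three fixed-template
dichotomy theorems, for the price of one.
arXiv:1710.00234, 2017.

\bibitem{CFLX22}
Y.~Chen, J.~Flum, M.~Liu, and Z.~Xun.
On algorithms based on finitely many homomorphism counts.
In \emph{MFCS}, 2022.

\bibitem{CH97}
N.~Creignou and J.-J. H\'ebrard.
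On generating all solutions of generalized satisfiability problems.
\emph{RAIRO Theor. Inform. Appl.}, 31(6), 1997.

\bibitem{CDM17}
R.~Curticapean, H.~Dell, and D.~Marx.
Homomorphisms are a good basis for counting small subgraphs.
In \emph{STOC}, 2017.

\bibitem{DGJ10}
M.~Dyer, L.~A. Goldberg, and M.~Jerrum.
An approximation trichotomy for Boolean \#CSP.
\emph{J. Comput. Syst. Sci.}, 76(3--4), 2010.

\bibitem{DR13}
M.~Dyer and D.~Richerby.
An effective dichotomy for the counting constraint satisfaction problem.
\emph{SIAM J. Comput.}, 42(3), 2013.

\bibitem{FV98}
T.~Feder and M.~Vardi.
The computational structure of monotone monadic SNP and constraint
satisfaction: A study through Datalog and group theory.
\emph{SIAM J. Comput.}, 28(1), 1998.

\bibitem{FFK94}
S.~Fenner, L.~Fortnow, and S.~Kurtz.
Gap-definable counting classes.
\emph{J. Comput. Syst. Sci.}, 48(1), 1994.

\bibitem{GGJT10}
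L.~A. Goldberg, M.~Grohe, M.~Jerrum, and M.~Thurley.
A complexity dichotomy for partition functions with mixed signs.
\emph{SIAM J. Comput.}, 39(7), 2010.

\bibitem{GJ14}
L.~A. Goldberg and M.~Jerrum.
The complexity of computing the sign of the Tutte polynomial.
\emph{SIAM J. Comput.}, 43(6), 2014.

\bibitem{Ladner75}
R.~Ladner.
On the structure of polynomial time reducibility.
\emph{J. ACM}, 22(1), 1975.

\bibitem{Roberson22}
D.~Roberson.
Oddomorphisms and homomorphism indistinguishability over graphs of bounded
degree.
arXiv:2206.10321, 2022.

\bibitem{Zhuk20}
D.~Zhuk.
A proof of the CSP dichotomy conjecture.
\emph{J. ACM}, 67(5), 2020.

\bibitem{Zhuk21}
D.~Zhuk.
No-rainbow problem and the surjective constraint satisfaction problem.
In \emph{LICS}, 2021.

\end{thebibliography}

\end{document}
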